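# THE WORST-CASE PRICE OF CONVEXITY IN TWO-PHASE IMPULSE NOISE REMOVAL

Claude

*Autonomous unpublished manuscript*

The second phase of impulse noise removal fills in the noisy pixels by minimizing a regularization functional, which is usually convex. We determine how much accuracy convexity can cost. We assume that the clean pixels are randomly placed and correctly detected, and that the functional does not depend on their positions. Let $e_m$ be the least mean square error per noisy pixel that any method attains from $m$ clean pixels. For every image distribution with finitely many gray levels, smooth strictly convex functionals attain the mean $(e_0+\dots+e_m)/(m+1)$, up to an arbitrarily small excess. Conversely, every nonnegative nonincreasing sequence is arbitrarily close to the sequence $(e_m)$ of a distribution on which no convex functional beats this mean by more than an arbitrarily small amount. These extremal distributions have many gray levels. For a fixed number of gray levels, we study exact restoration of classes of $n$-pixel images. With two levels, convexity needs no extra clean pixels and at most doubles the failure probability. With three or more, it multiplies the required fraction of clean pixels by a factor of order $\log n$ in the worst case. No claim of computational efficiency is made.

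Keywords: image processing, impulse noise, two-phase method, convex regularization, mean square error, exact restoration

Classification: 68U10, 90C25, 94A08, 62C10

## 1. INTRODUCTION

Impulse noise destroys some pixels of an image and leaves the others intact. Variational methods replace the destroyed pixels by the minimizer of a functional. Convex functionals are preferred because their local minimizers are global and descent methods come with convergence guarantees. On the other hand, nonconvex functionals are known to reproduce edges better than the usual convex ones [13]. This paper asks how much is lost by convexity itself, when the convex functional is chosen as well as possible.

### 1.1. Review of two-phase methods

The two-phase scheme of Chan, Ho and Nikolova [8] first detects the noisy pixels and then restores only those. Let $x\in\mathbb R^n$ be the original image and let $S\subseteq\{1,\dots,n\}$ be the set of clean pixels. In the smooth version of Cai, Chan and Morini [4], the second phase solves

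$$\min\ R(u)\quad\text{s.t.}\quad u_S=x_S,\qquad u\in\mathbb R^n. \tag{1}$$

There $R(u)$ is the sum of $\varphi_\alpha(u_i-u_j)$ over neighbouring pixels, with an edge-preserving potential such as

$$\varphi_\alpha(t):=\sqrt{t^2+\alpha},\qquad \alpha>0.$$

Kimiaei and Rostami [11] solve this problem by a hybrid conjugate gradient method. Their analysis assumes a bounded level set, near which the gradient is Lipschitz continuous and the functional is uniformly convex. Their experiments search for the value of $\alpha$ with the best peak signal to noise ratio (PSNR). We optimize over all convex functionals, under the following assumptions.

**(A1)** The image is a random vector $X\in\mathbb R^n$, $n\ge2$, whose entries lie in a finite set $\Gamma$ of gray levels. We call $X$ a ***source***.

**(A2)** The first phase finds $S$ exactly, and $S$ is independent of $X$. Either $S$ is a uniformly random set of $m<n$ pixels, or each pixel is clean independently with probability $q\in(0,1)$.

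**(A3)** The functional $R:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and has bounded level sets. It may depend on the law of $X$ and on $m$ or $q$, but not on $S$. We call $R$ a ***convex regularizer***.

For salt-and-pepper noise, exact detection is possible whenever $\Gamma$ lies strictly inside the dynamic range. The functional of [4, 11] satisfies (A3) once it is restricted to the dynamic range.

A ***method*** $\Phi$ is any map that sends an observation $(S,x_S)$ to an image agreeing with $x$ on $S$. Its error per noisy pixel is

$$E_m(\Phi):=\frac1{n-m}\,\mathbb E\|\Phi(S,X_S)-X\|^2,\qquad |S|=m.$$

We define $E_m(R)$ in the same way, using the solution of (1) that is farthest from $X$. We put $E_m(R):=\infty$ if, with positive probability, (1) has no feasible point of finite value. The ***optimal error***

$$e_m:=\min_\Phi E_m(\Phi)$$

is attained by the conditional mean, and $e_0\ge e_1\ge\dots\ge e_{n-1}$. For independent clean pixels, the error per noisy pixel is

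$$E(\,\cdot\,;q):=\sum_{m=0}^{n-1}\binom{n-1}{m}q^m(1-q)^{n-1-m}E_m(\,\cdot\,),$$

and its least value over all methods is denoted by $e(q)$. An error ratio $r$ corresponds to a PSNR loss of $10\log_{10}r$ dB.

### 1.2. Background of convex regularization

Most known guarantees concern a given regularizer. Cai, Choi and Wei [5] bound the error of total variation minimization from random pixels. For Gaussian measurements, the number of measurements that a given convex regularizer needs is determined in [1, 9].

Two works are closer to our question. Traonmilin, Gribonval and Vaiter [15] look for the best convex regularizer for a low-dimensional model. They show that the $\ell^1$ and nuclear norms are optimal for criteria based on the restricted isometry property. Celentano and Montanari [7] prove asymptotic gaps between the Bayes error and the errors of a large class of permutation-invariant convex penalties, in regression with Gaussian design. We know of no earlier result that determines the worst-case gap between all convex regularizers and all methods for problem (1).

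**Notation:** The symbol $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1_j$ is the $j$th unit vector. For a sequence $(b_i)$ we write

$$\bar b_m:=\frac{b_0+\dots+b_m}{m+1}.$$

**Contribution.** Under (A1)–(A3), we prove that every source satisfies

$$\inf_R E_m(R)\le \bar e_m,\qquad \inf_R E(R;q)\le\frac1q\int_0^q e(t)\,dt. \tag{2}$$

Our main result, Theorem 3.4, shows that (2) is sharp for every $n$ and every shape of the sequence $(e_m)$, if the number of gray levels is unrestricted. Nonconvex regularizers come arbitrarily close to $e_m$. Hence the worst-case price of convexity is exactly the replacement of $e_m$ by $\bar e_m$.

For a fixed number $K\ge3$ of gray levels, we show that exact restoration by a convex regularizer needs at most $O(\log n)$ times more clean pixels than the best method. We also show that this order is attained.

**Organization.** Section 2 constructs the functionals that give (2). Section 3 proves the matching lower bound. Section 4 treats exact restoration with few gray levels, and Section 5 contains concluding remarks.

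## 2. NEW CONVEX REGULARIZATION FUNCTIONAL

Fix an ordering of the pixels, and number them accordingly. Put $u_{<j}:=(u_1,\dots,u_{j-1})$ and $S_{<j}:=S\cap\{1,\dots,j-1\}$. The ***causal version*** of a method $\Phi$ restores each noisy pixel from the earlier clean pixels only:

$$\Phi^{\rm c}_j(S,x_S):=\Phi_j(S_{<j},x_{S_{<j}}),\qquad j\notin S.$$

We show that, up to an arbitrarily small change, the causal version solves (1) for a convex functional

$$R(u)=\sum_{j=1}^n\lambda_j\,\varphi_\alpha\big(u_j-f_j(u_{<j})\big). \tag{3}$$

The weights $\lambda_j$ decrease rapidly. Such weights were used by Carlier, Galichon and Santambrogio [6] to obtain triangular maps as limits of optimal transport maps.

---

**Algorithm 1: construction of the regularizer**

**Input:** A finite set $\Gamma$, a method $\Phi$, an ordering, $\alpha>0$ and $\eta>0$.

**Output:** The functional $R:=R_n$.

1. Change every value $\Phi_j(S,x_S)$ with $j\notin S$ by at most $\eta$, so that it lies outside $\Gamma$.
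2. For every observation $y=(S,x_S)$ with $x_S\in\Gamma^S$, put $v^y:=\Phi^{\rm c}(y)$.
3. Let $f_1$ be the value of $\Phi_1$ on the empty observation. Put $\lambda_1:=1$ and $R_1:=\varphi_\alpha(u_1-f_1)$.
4. For $j=2,\dots,n$:
   - (a) choose a compactly supported $f_j\in C^\infty(\mathbb R^{j-1})$ which, for every $y$, equals the constant $\Phi_j(S_{<j},x_{S_{<j}})$ near $v^y_{<j}$;
   - (b) choose $\lambda_j>0$ such that $\nabla^2R_{j-1}\pm\lambda_j\nabla^2f_j$ are positive definite everywhere;
   - (c) put $R_j:=R_{j-1}+\lambda_j\varphi_\alpha(u_j-f_j(u_{<j}))$.

---

**Lemma 2.1.** Algorithm 1 is well defined. Its output is a $C^\infty$ convex regularizer with a bounded, positive definite Hessian. For every observation $y$, the vector $v^y$ is the unique solution of (1).

P r o o f . After Step 1, the clean pixels of $y$ are exactly the coordinates of $v^y$ that lie in $\Gamma$. Hence $v^y_{<j}$ determines $(S_{<j},x_{S_{<j}})$. Step 4(a) therefore prescribes one value at each of finitely many distinct points, and a sum of bump functions meets the requirement.

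Clearly $R_1''>0$. Suppose that $\nabla^2R_{j-1}$ is positive definite on $\mathbb R^{j-1}$. Its least eigenvalue is bounded away from zero on the compact support of $f_j$, so Step 4(b) is possible. For $d=(d',d_j)\in\mathbb R^{j-1}\times\mathbb R$,

$$d^T\nabla^2R_j\,d=d'^T\big(\nabla^2R_{j-1}-\lambda_j\varphi_\alpha'\nabla^2f_j\big)d'+\lambda_j\varphi_\alpha''\,\big(d_j-\nabla f_j^Td'\big)^2.$$

Since $|\varphi_\alpha'|\le1$ and $\varphi_\alpha''>0$, this is positive for $d\ne0$. By induction, $\nabla^2R$ is positive definite. It is bounded because $\varphi_\alpha'$, $\varphi_\alpha''$ and the derivatives of the $f_j$ are bounded. The level sets are bounded because $R(u)\ge\sum_j\lambda_j(|u_j|-\sup|f_j|)$.

Near $v^y$, every $f_j$ is constant, and for $j\notin S$ that constant is $v^y_j$. Hence $\partial_jR(v^y)=\lambda_j\varphi_\alpha'(0)=0$ for all $j\notin S$. By strict convexity, $v^y$ is the unique solution of (1). □

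In particular, (3) has a Lipschitz gradient and is uniformly convex on bounded sets, as assumed in [11].

The next step averages over orderings. It is an analogue for missing pixels of the relation between causal and noncausal errors in Gaussian channels [10], and of the area property of erasure channels [2].

**Theorem 2.2.** Suppose that (A1) and (A2) hold, and let $\varepsilon>0$. For each $m<n$, there is a convex regularizer of the form (3) with

$$E_m(R)\le\bar e_m+\varepsilon.$$

For each $q\in(0,1)$, there is one with

$$E(R;q)\le\frac1q\int_0^qe(t)\,dt+\varepsilon.$$

P r o o f . For any method, $E_m(\Phi)=\mathbb E(\Phi_j(S,X_S)-X_j)^2$, where $(S,j)$ is uniform among the pairs with $|S|=m$ and $j\notin S$.

Choose the ordering uniformly at random. The number $i$ of elements of $S$ that precede $j$ is uniform on $\{0,\dots,m\}$. Given $i$, the pair $(S_{<j},j)$ is uniform among the pairs with $i$ clean pixels. Therefore

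$$\mathbb E_{\rm ordering}\,E_m(\Phi^{\rm c})=\frac1{m+1}\sum_{i=0}^mE_i(\Phi). \tag{4}$$

Take $\Phi$ to be the conditional mean, defined arbitrarily on impossible observations. Some ordering then has $E_m(\Phi^{\rm c})\le\bar e_m$. Lemma 2.1 with small $\eta$ gives the first assertion.

Let $U$ be uniform on $[0,1]$. A binomial variable with parameters $(m,U)$ is uniform on $\{0,\dots,m\}$. Keeping each success of a binomial variable with parameters $(n-1,q)$ with probability $U$ gives one with parameters $(n-1,qU)$. Hence

$$\sum_{m=0}^{n-1}\binom{n-1}mq^m(1-q)^{n-1-m}\,\bar e_m=\mathbb E\,e(qU)=\frac1q\int_0^qe(t)\,dt. \tag{5}$$

Averaging (4) with these weights before choosing the ordering gives the second assertion. □

**Remark 2.3.** Without convexity, nothing is lost. Apply Step 1 to the conditional mean, put $w^y:=\Phi(y)$, and define the continuous functional

$$R(u):=\min_{y=(S,x_S)}\big\{|S|+L\|u-w^y\|^2\big\}.$$

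Consider (1) for an observation $y=(S,x_S)$. If $y'$ does not extend $y$, then $w^{y'}$ has positive distance from the feasible set, so its term exceeds $n$ for large $L$. If $y'$ properly extends $y$, its term is at least $|S|+1$. Thus $w^y$ is the unique solution, and the error is arbitrarily close to $e_m$.

## 3. LOWER BOUND FOR ALL CONVEX FUNCTIONALS

The construction above ignores all later clean pixels. We now show that, on some sources, no convex regularizer does appreciably better. We first remove infinite values and ties.

**Lemma 3.1.** For every convex regularizer $R$, there are finite, uniformly convex regularizers $R^{(\ell)}$ such that $\limsup_{\ell\to\infty}E_m(R^{(\ell)})\le E_m(R)$ for every source and every $m$.

P r o o f . Put

$$R^{(\ell)}(u):=\min_v\{R(v)+\ell\|u-v\|^2\}+\|u\|^2/\ell.$$

Consider an observation for which (1) has a solution $u^*$ of finite value. Let $u_\ell$ solve (1) for $R^{(\ell)}$, and let $v_\ell$ attain the inner minimum at $u_\ell$. Then

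$$R(v_\ell)+\ell\|u_\ell-v_\ell\|^2\le R(u^*)+\|u^*\|^2/\ell.$$

By (A3), $R$ is bounded below and has compact level sets. So $(v_\ell)$ is bounded and $u_\ell-v_\ell\to0$. By lower semicontinuity, every cluster point of $(u_\ell)$ solves (1) for $R$. There are finitely many observations, and the claim follows. □

For a finite, uniformly convex function $V$ on $\mathbb R^d$, let $\psi_j(y)$ be the value of the $j$th coordinate that minimizes $V$ when the other coordinates are those of $y$. Note that $\psi_j(y)$ does not depend on $y_j$. The next lemma says that small changes of the data cannot steer every $\psi_j$ in both directions.

**Lemma 3.2.** For every $z\in\mathbb R^d$, there are $j\in\{1,\dots,d\}$ and $\sigma\in\{-1,1\}$ such that

$$\sigma\big(\psi_j(z+h)-z_j\big)\le1\qquad\text{for all }h\in[0,1/d]^d. \tag{6}$$

P r o o f . Let $Q:=z+[0,1/d]^d$ and $M:=\max_QV$. Suppose that for each pair $(j,\sigma)$ some $h^{j,\sigma}$ violates (6). We may take $h^{j,\sigma}_j=0$. The point

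$$p^{j,\sigma}:=z+h^{j,\sigma}+\sigma\mathbf 1_j$$

lies strictly between $z+h^{j,\sigma}$ and the minimizer of $V$ on the same coordinate line. Hence $V(p^{j,\sigma})<M$.

Given $w\in\mathbb R^d$, choose $(j,\sigma)$ with $\sigma w_j=\max_i|w_i|$. For every $y\in Q$,

$$w^T(p^{j,\sigma}-y)\ge\max_i|w_i|-\frac1d\sum_i|w_i|\ge0.$$

By the separation theorem, $Q$ lies in the convex hull of the points $p^{j,\sigma}$. Convexity gives $V<M$ on $Q$, which is a contradiction. □

We now define sources whose information is stored in such small changes. Fix $\theta\in(0,1)$ and an integer $N\ge3$. Let $Z_1,\dots,Z_n$ be independent, with $\mathbb P(Z_i=t)$ proportional to $\theta^{|t|}$ on the integers $|t|\le2N$. Put

$$s^2:=\mathbb EZ_1^2,\qquad\delta:=\mathbb P(|Z_1|>N),\qquad\omega:=\sum_{a=1}^{N-2}(2a-1)\theta^{a+2}.$$

We distribute $Z$ over the fractional parts of the pixels by Shamir's secret sharing scheme [14]. Choose a prime $p>(4N+1)^n$ and an injective map $\iota$ from the values of $Z$ to $\mathbb F_p=\{0,\dots,p-1\}$. For $0\le k<n$, let

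$$P(t):=\iota(Z)+c_1t+\dots+c_kt^k,$$

where $c_1,\dots,c_k$ are independent, uniform on $\mathbb F_p$, and independent of $Z$. Define

$$X^k:=Z+H,\qquad H_i:=\frac{kp+P(i)}{n^2p}\in[0,1/n).$$

Each pixel $X^k_i$ reveals $Z_i$, $k$ and $P(i)$. Polynomial interpolation gives two properties.

- **(P1)** Given $Z$, any $k$ or fewer of the $H_i$ are independent and uniform on a fixed set $\mathcal H$ of $p$ points.
- **(P2)** Any $k+1$ pixels determine $P$, and hence the whole image $X^k$.

**Lemma 3.3.** For the source $X^k$, every convex regularizer satisfies

$$E_m(R)\ge\omega\left(\frac{\min\{k,m\}+1}{m+1}-2\delta\right),\qquad0\le m<n.$$

P r o o f . By Lemma 3.1, we may assume that $R$ is finite and uniformly convex. Fix a set $T$ of $m+1$ pixels, and put

$$V(y):=\min\{R(u):u_T=y\},\qquad y\in\mathbb R^T.$$

This function is finite and uniformly convex. If $j\in T$ and the clean set is $T\setminus\{j\}$, then the restored value of pixel $j$ is $\psi_j(X^k_T)$. Put

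$$D_j:=X^k_j-\psi_j(X^k_T),\qquad r:=\min\{k,m\}+1.$$

Since $E_m(R)$ is the average of $\mathbb ED_j^2$ over all $T$ and $j\in T$, it suffices to prove

$$\sum_{j\in T}\mathbb ED_j^2\ge\omega\big(r-2(m+1)\delta\big). \tag{7}$$

*Step 1: a selection procedure.* Given $z\in\mathbb Z^T$ and $h\in\mathcal H^T$, we select $r$ pairs $(j,\sigma)$. Start with $J=\emptyset$. Freeze the coordinates in $J$ at $z_J+h_J$, and apply Lemma 3.2 to $V$ as a function of the remaining coordinates, at the point $z_{T\setminus J}$. Select the first pair $(j,\sigma)$, in a fixed enumeration, that satisfies (6). Add $j$ to $J$, and repeat until $r$ pairs have been selected.

Since $\mathcal H\subset[0,1/n]$, every selected pair satisfies

$$\sigma\big(\psi_j(z+h)-z_j\big)\le1. \tag{8}$$

Each choice depends only on $z$ and on the current $h_J$. For fixed $z$, the procedure therefore partitions $\mathcal H^T$ into sets, each defined by prescribing $r-1\le k$ coordinates, on which the selected pairs are constant.

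Let $\pi(z,j,\sigma)$ be the probability that $(j,\sigma)$ is selected when $h$ is uniform on $\mathcal H^T$. Then

$$\sum_{j,\sigma}\pi(z,j,\sigma)=r. \tag{9}$$

By (P1), the selection probability is still $\pi(z,j,\sigma)$ when $h=H_T$ and we condition on any value of $Z$. This holds even if that value differs from $z$ on $T$.

*Step 2: selection forces errors.* Fix $j$, $\sigma$ and an integer $1\le a\le N-2$. Condition on $Z$, and run the procedure with $h=H_T$ and

$$z=Z_T-\sigma(a+2)\mathbf 1_j.$$

Since $\psi_j$ ignores the $j$th coordinate, $\psi_j(z+h)=\psi_j(X^k_T)$. If $(j,\sigma)$ is selected, then (8) and $|X^k_j-Z_j|\le1$ give $\sigma D_j\ge a$. Hence

$$\mathbb P(\sigma D_j\ge a)\ge\mathbb E\,\pi\big(Z_T-\sigma(a+2)\mathbf 1_j,\,j,\sigma\big).$$

Whenever $|z_j|\le N$, we have

$$\mathbb P\big(Z_T=z+\sigma(a+2)\mathbf 1_j\big)\ge\theta^{a+2}\,\mathbb P(Z_T=z).$$

Since $0\le\pi\le1$, it follows that

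$$\mathbb P(\sigma D_j\ge a)\ge\theta^{a+2}\big(\mathbb E\,\pi(Z_T,j,\sigma)-\delta\big). \tag{10}$$

*Step 3: summation.* The sum of the first $t$ odd numbers is $t^2$, so

$$\mathbb ED_j^2\ge\sum_{\sigma}\sum_{a=1}^{N-2}(2a-1)\,\mathbb P(\sigma D_j\ge a).$$

Insert (10), sum over $j\in T$, and use (9). This gives (7). □

**Theorem 3.4.** Let $n\ge2$, $b_0\ge b_1\ge\dots\ge b_{n-1}\ge0$ and $\varepsilon>0$. There is a source on $n$ pixels such that, under (A2), for every $m<n$,

$$|e_m-b_m|\le\varepsilon\qquad\text{and}\qquad E_m(R)\ge\bar e_m-\varepsilon\quad\text{for every convex regularizer }R.$$

For the same source, every convex regularizer and every $q\in(0,1)$ satisfy

$$E(R;q)\ge\frac1q\int_0^qe(t)\,dt-\varepsilon.$$

The number and range of the gray levels depend on $n$, $b_0$ and $\varepsilon$.

P r o o f . If $b_0=0$, take a constant source. Otherwise, let $\kappa\in\{0,\dots,n-1\}$ be an independent random variable with $\mathbb P(\kappa\ge m)=b_m/b_0$, and consider $X^\kappa$. Assume that $s\ge1$.

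If $\kappa\ge m$, then (P1) shows that $Z_j$ is independent of the observation for $j\notin S$. Conditionally on such a value of $\kappa$, every method has error at least $(s-1)^2$.

For an upper bound, read $\kappa$ from any clean pixel. If $m>\kappa$, restore the image exactly by (P2). Otherwise, and also if $m=0$, put zero in the noisy pixels. Thus

$$(s-1)^2\,b_m/b_0\le e_m\le(s+1)^2\,b_m/b_0. \tag{11}$$

Moreover, $\mathbb E(\min\{\kappa,m\}+1)=\sum_{i=0}^m\mathbb P(\kappa\ge i)$. Conditioning on $\kappa$ and applying Lemma 3.3 gives

$$E_m(R)\ge\omega\,(\bar b_m/b_0-2\delta). \tag{12}$$

As $N\to\infty$ with $\theta$ fixed,

$$\delta\to0,\qquad s^2\to\frac{2\theta}{(1-\theta)^2},\qquad\omega\to\frac{\theta^3(1+\theta)}{(1-\theta)^2}.$$

Choosing $\theta$ close to $1$ and then $N$ large, we make $1/s$, $\delta$ and $|\omega/s^2-1|$ as small as we wish.

Now multiply the source by $\sqrt{b_0}/s$. The class of convex regularizers is invariant under rescaling, so the bounds in (11) and (12) are multiplied by $b_0/s^2$. This proves the first assertion. The second follows from (5). □

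**Corollary 3.5.** Under (A1)–(A3), consider the sources with $e_i\le C(i+1)^{-\gamma}$ for all $i<n$, where $C,\gamma>0$.

(i) If $\gamma<1$, every such source satisfies

$$\inf_RE_m(R)\le\frac{C}{1-\gamma}\,(m+1)^{-\gamma}.$$

No factor smaller than $1/(1-\gamma)$ is valid for all $n$, all $m$ and all such sources.

(ii) If $\gamma>1$, then for every $n$ some such source satisfies $E_m(R)\ge C/(2(m+1))$ for all $m<n$ and all convex regularizers $R$.

P r o o f . For $\gamma<1$, the sum $\sum_{i=1}^{m+1}i^{-\gamma}$ is at most $(m+1)^{1-\gamma}/(1-\gamma)$ and is asymptotic to this value. For every $\gamma$, it is at least $1$. Apply Theorem 2.2 for the upper bound. For the lower bounds, apply Theorem 3.4 with $b_i=C'(i+1)^{-\gamma}$, where $C'<C$ is close to $C$ and $\varepsilon$ is small. □

Thus convex regularizers preserve every polynomial rate slower than $1/m$. The asymptotic worst-case PSNR loss is $3.01$ dB at the rate $m^{-1/2}$ and $4.77$ dB at the rate $m^{-2/3}$. At faster rates than $1/m$, the worst-case loss is unbounded.

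## 4. EXACT RESTORATION WITH FEW GRAY LEVELS

The sources of Section 3 use very fine gray levels. We now fix the number of levels and consider a class $\mathcal C\subseteq\{0,\dots,K-1\}^n$. Pixels are clean independently, and the clean set is known.

We call $\mathcal C$ ***recoverable at*** $q_0$ if some method returns each $x\in\mathcal C$ with probability at least $0.9$ when the clean probability is $q_0$. A convex regularizer ***restores*** $x$ if $R(x)<\infty$ and $x$ is the unique solution of (1).

For weights $r:\mathcal C\to\mathbb R$, put

$$R_r(u):=\min\Big\{\sum_{c\in\mathcal C}\rho_c\,r(c)\ :\ \rho\ge0,\ \sum_c\rho_c=1,\ \sum_c\rho_c\,c=u\Big\},$$

with the value $+\infty$ outside the convex hull of $\mathcal C$. This is a polyhedral convex regularizer. In the next proof, the ordering in part (i) follows the idea of recursive teaching [16]. The quadratic weights in part (ii) are related to the penalty of $Q$-aggregation [12].

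**Theorem 4.1.** Let $\mathcal C\subseteq\{0,\dots,K-1\}^n$ be recoverable at $q_0$, where $K\ge2$.

(i) If $K=2$, some convex regularizer restores each $x\in\mathcal C$ with probability at least $0.8$ at the same clean probability $q_0$.

(ii) If $90K^2q_0\ln(nK)\le q<1$, then $R_r$ with $r(c)=\|c\|^2$ restores each $x\in\mathcal C$ with probability at least $1-1/n$ at clean probability $q$.

P r o o f . (i) Let $\mathcal D\subseteq\mathcal C$ be nonempty. Call a member ambiguous if another member of $\mathcal D$ agrees with it on $S$. For each $S$, any method fails on at least half of the ambiguous members. Hence some member is ambiguous with probability at most $0.2$.

Starting from $\mathcal D=\mathcal C$, give such a member the weight $|\mathcal D|$, remove it, and repeat. Then, for each $x$, with probability at least $0.8$ all other members that agree with $x$ on $S$ have larger weight. A convex combination of binary images agrees with $x$ on $S$ only if all its components do. So $R_r$ restores $x$ on this event.

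(ii) Fix $x\in\mathcal C$, and put $d(c):=\|c-x\|^2$ and $\ell(c):=\lfloor3q_0d(c)\rfloor$. Let $N_\ell$ be the number of members with $\ell(c)\le\ell$.

At clean probability $q_0$, Markov's inequality shows that such a member differs from $x$ in more than $\ell$ clean pixels with probability less than $1/3$. So, with probability greater than $1/2$, it is recovered from an observation that differs from $x_S$ in at most $\ell$ places. For each $S$, there are at most $(nK)^\ell$ such observations, and each recovers at most one member. Therefore

$$N_\ell<2(nK)^\ell. \tag{13}$$

In particular, $\ell(c)\ge1$ for all $c\ne x$.

Now let the clean probability be $q$, and let $\xi_i$ be the indicator of $i\in S$. Put

$$Y_c:=2\sum_ix_i(c_i-x_i)(\xi_i/q-1).$$

If $u=\sum_c\rho_c\,c$ is a convex combination with $u_S=x_S$, then

$$\sum_c\rho_c\|c\|^2-\|x\|^2=\sum_c\rho_c\big(d(c)-Y_c\big).$$

Since $R_r(x)\le\|x\|^2$, the image $x$ is restored whenever $Y_c<d(c)$ for all $c\ne x$.

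The terms of $Y_c$ are independent, centred and bounded by $B:=2K^2/q$. Their total variance is at most $v:=4K^2d(c)/q$. Bernstein's inequality [3] gives

$$\mathbb P\big(Y_c\ge d(c)\big)\le\exp\left(-\frac{d(c)^2}{2v+2Bd(c)/3}\right)\le\exp\left(-\frac{q\,d(c)}{10K^2}\right)\le(nK)^{-3\ell(c)}.$$

By (13), the failure probability is at most $2\sum_{\ell\ge1}(nK)^{-2\ell}\le1/n$. □

The logarithm in (ii) is necessary as soon as there is a third gray level.

**Theorem 4.2.** For all sufficiently large $n$, there is a class $\mathcal C\subseteq\{0,1,2\}^n$ that is recoverable at $q_0=17/\ln n$ and has the following property. For every convex regularizer, some $x\in\mathcal C$ is restored with probability at most $0.2$ at every clean probability $q\le1/40$.

P r o o f . We construct a class in which each image is likely to agree, on the clean pixels, with the midpoint of two other images.

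*Step 1: the class.* Choose a prime $p\in[\sqrt n,2\sqrt n]$, and put

$$d:=\lceil\ln^2n\rceil,\qquad k:=\lceil2d/\ln p\rceil,\qquad A:=\lfloor\log_2d\rfloor+2.$$

Reserve $A+2$ disjoint blocks of pixels, each indexed by $\{1,\dots,d\}\times\mathbb F_p$. They fit for large $n$. All other pixels are zero.

Let $g$ be a polynomial over $\mathbb F_p$ of degree less than $2k$, and let $J\subseteq\{1,\dots,d\}$. The *curve* $(g,J)$ is the pattern on a block with value $2$ at $(t,g(t))$ for $t\in J$, value $1$ at $(t,g(t))$ for $t\notin J$, and value $0$ elsewhere.

A *label* consists of a bijective assignment of the roles $0,1,\dots,A$ and "empty" to the blocks, together with sets $J_1,\dots,J_A\subseteq\{1,\dots,d\}$ such that

$$\sum_{a=1}^A2^a|J_a|\le d. \tag{14}$$

We put $J_0:=\{1,\dots,d\}$. Since $2^{A-1}>d$, condition (14) forces $J_{A-1}=J_A=\emptyset$.

The indicator of (14) is at most $\exp(d-\sum_{a\ge1}2^a|J_a|)$. So, for large $n$, the number of labels is at most

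$$(A+2)!\;e^d\prod_{a\ge1}\big(1+e^{-2^a}\big)^d\le e^{2d}\le p^k.$$

Fix an injective encoding of the labels in $\mathbb F_p^k$.

An image of $\mathcal C$ is specified by a label and polynomials $g_0,\dots,g_A$. The coefficients of $t^k,\dots,t^{2k-1}$ in $g_0+\dots+g_A$ must encode the label. The block with role $a$ carries the curve $(g_a,J_a)$, and the empty block is zero.

*Step 2: the class is recoverable.* For large $n$ we have $q_0d\ge4k$. By the Chernoff bound, a given curve has fewer than $2k$ clean nonzero pixels with probability at most $e^{-k/2}$. Also, $(A+1)e^{-k/2}\to0$. So, with probability tending to one, the clean pixels determine the polynomial of every nonempty block. The sum of these polynomials gives the label, and hence the image.

*Step 3: two other images.* Fix $x\in\mathcal C$, and draw $S$ with clean probability $q\le1/40$. Define $x^+$ and $x^-$ as follows.

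- For $0\le a\le A-2$, the block with role $a$ takes role $a+1$. It keeps its polynomial, and its noisy pixels of value $2$ are lowered to $1$. This is done in both images.
- The blocks with roles $A-1$ and $A$ carry curves of ones. In $x^+$, the first is doubled and takes role $0$, while the second is erased and becomes empty. In $x^-$, these two blocks are treated the other way round.
- The formerly empty block takes role $A$ and receives a curve $(g^\pm,\emptyset)$. The upper $k$ coefficients of $g^\pm$ are chosen so that the new sum encodes the new label. The lower $k$ coefficients are chosen so that the graph of $g^\pm$ contains no clean pixel.

We check that this is possible with probability at least $0.8$. The new left-hand side of (14) is the same for both images, and its expectation is at most

$$2q\sum_{a\ge0}2^a|J_a|\le4qd.$$

By Markov's inequality, (14) fails with probability at most $4q\le0.1$.

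Next, condition on $S$ outside the formerly empty block, and suppose that (14) holds. This fixes the upper coefficients of $g^+$. Let $W$ count the choices of lower coefficients for which the graph avoids $S$.

For two independent uniform choices, let $I\subseteq\{1,\dots,d\}$ be the set where the two polynomials agree. Then $\mathbb P(J\subseteq I)=p^{-\min\{|J|,k\}}$ for every $J$. Hence

$$\frac{\mathbb EW^2}{(\mathbb EW)^2}=\mathbb E(1-q)^{-|I|}\le\mathbb E\,2^{|I|}=\sum_J\mathbb P(J\subseteq I)\le\Big(1+\frac1p\Big)^d+\frac{2^d}{p^k}.$$

The right-hand side tends to $1$. Since $\mathbb P(W>0)\ge(\mathbb EW)^2/\mathbb EW^2$, a suitable $g^+$ exists with probability tending to one, uniformly in $x$ and $q$. The same holds for $g^-$.

Thus, with probability at least $0.8$, we obtain $x^+,x^-\in\mathcal C$. Their midpoint $u$ agrees with $x$ on $S$. It differs from $x$ in the formerly empty block.

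*Step 4: conclusion.* Given a convex regularizer $R$, choose $x\in\mathcal C$ with the largest value of $R$. On the event of Step 3,

$$R(u)\le\tfrac12R(x^+)+\tfrac12R(x^-)\le R(x),\qquad u_S=x_S,\qquad u\ne x.$$

So $x$ is not restored. □

## 5. CONCLUDING REMARKS

Under (A1)–(A3), a convex regularizer can imitate any method that scans the image once and uses only the clean pixels already seen. On the worst sources, no convex regularizer does appreciably better. Consequently, the worst-case effect of convexity is to replace the optimal error curve by its running mean. For exact restoration with a fixed number of gray levels, no extra clean pixels are needed with two levels, and the worst-case factor has order $\log n$ with three or more.

These results concern accuracy only. The functional (3) is nonlocal, may be expensive to evaluate, and may be very badly conditioned. The sources and classes in the lower bounds are artificial, and we do not claim that natural images suffer the full loss. Theorem 4.2 concerns exact restoration and gives no lower bound on the mean square error of the solution. The sharp mean square price for a fixed number of gray levels, and the correct dependence on $K$ in Theorem 4.1, are not determined here.

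## REFERENCES

[1] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp: Living on the edge: phase transitions in convex programs with random data. Inf. Inference *3* (2014), 224–294.

[2] A. Ashikhmin, G. Kramer, and S. ten Brink: Extrinsic information transfer functions: model and erasure channel properties. IEEE Trans. Inform. Theory *50* (2004), 2657–2673.

[3] S. Boucheron, G. Lugosi, and P. Massart: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press, Oxford 2013.

[4] J. F. Cai, R. H. Chan, and B. Morini: Minimization of an edge-preserving regularization functional by conjugate gradient type methods. In: Image Processing Based on Partial Differential Equations, Springer, Berlin Heidelberg 2007, pp. 109–122.

[5] J. F. Cai, J. K. Choi, and K. Wei: Approximation theory of total variation minimization for data completion. arXiv:2207.07473, 2022.

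[6] G. Carlier, A. Galichon, and F. Santambrogio: From Knothe's transport to Brenier's map and a continuation method for optimal transport. SIAM J. Math. Anal. *41* (2010), 2554–2576.

[7] M. Celentano and A. Montanari: Fundamental barriers to high-dimensional regression with convex penalties. Ann. Statist. *50* (2022), 170–196.

[8] R. H. Chan, C. W. Ho, and M. Nikolova: Salt-and-pepper noise removal by median-type noise detectors and detail-preserving regularization. IEEE Trans. Image Process. *14* (2005), 1479–1485.

[9] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky: The convex geometry of linear inverse problems. Found. Comput. Math. *12* (2012), 805–849.

[10] D. Guo, S. Shamai, and S. Verdú: Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inform. Theory *51* (2005), 1261–1282.

[11] M. Kimiaei and M. Rostami: Impulse noise removal based on new hybrid conjugate gradient approach. Kybernetika *52* (2016), 791–823.

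[12] G. Lecué and P. Rigollet: Optimal learning with Q-aggregation. Ann. Statist. *42* (2014), 211–224.

[13] M. Nikolova: Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares. Multiscale Model. Simul. *4* (2005), 960–991.

[14] A. Shamir: How to share a secret. Comm. ACM *22* (1979), 612–613.

[15] Y. Traonmilin, R. Gribonval, and S. Vaiter: A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540, 2021.

[16] S. Zilles, S. Lange, R. Holte, and M. Zinkevich: Models of cooperative teaching and learning. J. Mach. Learn. Res. *12* (2011), 349–384.
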